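\documentclass[a4paper]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm,amssymb,url}

\def\H{\mathbf H}
\def\I{\mathbf I}
\def\eps{\varepsilon}
\def\ing[#1,#2,#3,#4]{\mathsf{ing}(#1,#2,#3,#4)}
\newcommand\cA{\mathcal A}
\newcommand\cD{\mathcal D}
\newcommand\cE{\mathcal E}
\newcommand\cS{\mathcal S}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}{Construction}

\title{\bfseries\fontsize{17.4}{19}\selectfont
Prescribing the Stability Rate of the Ingleton Inequality with Auxiliary
Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Under suitable conditional independence constraints the Ingleton inequality
is stable: if the constraints hold up to an error $\eps$, then the largest
violation $\omega(\eps)$ tends to zero with $\eps$. Known bounds for four
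variables have order $\eps$, $\eps\log(1/\eps)$, and $\sqrt\eps$. We ask which
rates $\omega$ occur when the constraints may involve auxiliary variables
and the joint entropy of all variables is at most $1$. We prove that
$\omega(2^{-n})$ can be made equal to $2^{-\lambda(n)}$, up to constant
factors, for every non-decreasing unbounded integer sequence $\lambda$ that is
computable in linear space and has slope bounded away from $1$. Examples are
$\eps^\theta$ for every algebraic $0<\theta<1$, and $1/\log(1/\eps)$. We also
determine all H\"older exponents that occur: they are the numbers in $[0,1]$
that are lower limits of computable sequences of rationals. The number of
auxiliary variables depends on the rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Ingleton inequality \cite{ingleton} holds for the dimensions of four
linear subspaces, while the entropies of four random variables may violate
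it. Certain conditional independences restore the inequality, and some of
them do so even when they hold only approximately \cite{KR}. Matveev and
Romashchenko \cite{MR} studied this stability quantitatively, and Csirmaz
\cite{Cs26} recast their estimates, with explicit error terms, in the
language of almost entropic functions.

Suppose that the joint entropy of $xyab$ is at most $1$. If $\I(x,a|y)$ and
$\I(y,a|x)$ are at most $\eps$, then $\ing[x,y,a,b]\ge-O(\sqrt\eps)$. If the
same two terms are also small for $b$, then the error drops to
$O(\eps\log(1/\eps))$; see \cite[Theorems 8 and 10]{Cs26}. These bounds
correspond to the infinite families of inequalities in \cite{Matus} and
\cite{DFZ}. The Zhang--Yeung inequality \cite{ZY} gives an error $O(\eps)$
under a third set of constraints. The square root is optimal for one
arrangement of the variables \cite{KR,MR}. The almost linear bound cannot be
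made linear, which is why the closure of the four-variable entropy region is
not semialgebraic; see \cite{CsRS} for this result of Takahashi.

A stability rate describes how the almost entropic cone approaches one of
its faces, and it is suggested in \cite{Cs26} that the different rates
reflect different local geometries. This raises the question of which rates
are possible at all. We consider arbitrary finite sets of conditional
independence constraints, on $xyab$ and on auxiliary variables, and denote by
$\omega(\eps)$ the largest violation of the Ingleton inequality when the
constraints hold up to $\eps$ and the joint entropy of all variables is at most
$1$. Our results are the following.
\begin{itemize}
\item Let $\lambda$ be a non-decreasing, unbounded integer sequence that is
computable in linear space and satisfies
$\lambda(n+k)\le\lambda(n)+\gamma k+O(1)$ for some $\gamma<1$. Then there are
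constraints for which $\omega(2^{-n})$ equals $2^{-\lambda(n)}$ up to constant
factors (Theorem \ref{thm:rate}).
\item A number in $[0,1]$ is the H\"older exponent of a stable set of
constraints if and only if it is the lower limit of a computable sequence of
rationals (Theorem \ref{thm:exp}).
\item The upper bounds come from a new infinite family of entropy
inequalities, one family for each two-counter machine that always halts
(Theorem \ref{thm:family}).
\end{itemize}
The number of auxiliary variables is large and depends on the rate; no new
estimate is claimed for four variables. The assumption $\gamma<1$ excludes
almost linear rates such as $\eps\log(1/\eps)$.

Entropy constraints are known to be able to encode computations. This was shown
for entropic points by Li \cite{Li} and by K\"uhne and Yashfe \cite{KY}, and
for almost entropic points by Yashfe \cite{Yashfe}. The closest work is that
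of Chen \cite{Chen}, who encodes trees of computations by local information
inequalities and bounds the accumulated error. Chen proves that the conic hull
of any computably enumerable set of rational vectors is an integer linear image
of an almost entropic cone, and represents effectively closed convex sets as
projections of faces of a compact section. In view of these results, we do not
regard the mere existence of very slow or irregular rates as new. Indeed, if
the auxiliary variables may have unbounded entropy, then prescribed rates
follow from the image theorem and Lemma \ref{lemma:transfer} below. However, an
exact image puts no bound on the size of the preimages, and the projection of a
face says nothing about the points near that face. The new content here is the
matching upper and lower bounds at bounded joint entropy, and the resulting
description of the exponents. Analogous theorems are known for Dehn functions of
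groups \cite{SBR} and for growth invariants of subshifts \cite{Mey}.

Section \ref{sec:defs} fixes the notation and provides two tools for
combining constraints. Section \ref{sec:construction} turns a counter machine
into conditional independence constraints and builds solutions from its runs.
Section \ref{sec:family} proves the entropy inequalities that bound all
approximate solutions. The stability theorems are in Section \ref{sec:stab},
and Section \ref{sec:conc} lists open problems.


\section{Notation}\label{sec:defs}

We follow the conventions of \cite{Cs26}. Random variables take finitely many
values, logarithms are to base $2$, and juxtaposition of sets means union. We
write $\H(J|K)$ and $\I(J,K|L)$ for conditional entropy and conditional mutual
information; the arguments may overlap, so that $\H(J|K)=\I(J,J|K)$. The
Ingleton expression is
$$
  \ing[x,y,a,b]=-\I(x,y)+\I(x,y|a)+\I(x,y|b)+\I(a,b).
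$$
Limits of entropy profiles on a finite base set $N$ are called \emph{almost
entropic}, or \emph{aent}. They form a closed convex cone \cite{Yeung}. Aent
functions on disjoint base sets have an aent extension in which the base
sets are independent.

Two further facts will be used. First, two distributions that have the same
marginal on their common variables can be \emph{glued} along these variables so
that the remaining parts are conditionally independent; this is the
observation behind the Copy Lemma \cite{ZY,DFZ}. Second, if $f$ is aent on $N$,
$L\subseteq N$ and $t\ge0$, then adding an element $c$ with
\begin{equation}\label{eq:principal}
  f(cJ)=\min\{f(J)+t,\,f(JL)\}\quad (J\subseteq N)
\end{equation}
gives an aent function, called a \emph{principal extension} \cite{MC}.

A \emph{linear system} on $N$ is a finite set of conditions
$\mathcal P\le\mathcal Q$, where both sides are integer combinations of
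entropies. An aent function is an \emph{$\eps$-solution} if it satisfies
$\mathcal P\le\mathcal Q+\eps$ for each condition. The \emph{rate} of an
integer combination $\cD$ of entropies is
$$
  \rho(\eps)=\max\{\cD(f): f\text{ is an $\eps$-solution, } f(N)\le1\}.
$$
This function is non-negative, non-decreasing and bounded. By scaling, for
$C\ge 1$ every $C\eps$-solution with $f(N)\le C$ satisfies
$\cD(f)\le C\rho(\eps)$. In particular $\rho(2\eps)\le2\rho(\eps)$, so the
values $\rho(2^{-n})$ determine $\rho$ on $(0,1]$ up to a factor $2$.

A \emph{CI system} is a linear system whose conditions have the form
$\I(J,K|L)\le0$; we write them as equalities. If its base set contains $xyab$,
then its \emph{stability rate} $\omega$ is the rate of $-\ing[x,y,a,b]$. The
system is \emph{stable} if $\omega(0)=0$. By compactness, this holds if and
only if $\omega(\eps)\to0$ as $\eps\to0$.

Constants in $O(\cdot)$ depend only on the system under discussion, and
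$s\asymp t$ means that $s=O(t)$ and $t=O(s)$.

\subsection{From linear conditions to independences}

\begin{lemma}\label{lemma:transfer}
Let $\rho$ be the rate of $\cD$ in a linear system. There is a CI system whose
stability rate satisfies
$$
  \rho(\eps)=O(\omega(\eps)),\qquad \omega(\eps)=O(\rho(\eps)+\eps)
$$
for $0\le\eps\le1$. These bounds also hold if $\omega$ is normalized by
$\I(x,y)=1$ instead of by the joint entropy.
\end{lemma}

\begin{proof}
Let $N$ be the base set. Add new variables $xyab$ and the conditions
$\H(N)\le\I(x,y)$ and
\begin{equation}\label{eq:zy}
  \I(x,y|a)+\I(x,a|y)+\I(y,a|x)\le\cD .
\end{equation}
By the Zhang--Yeung inequality \cite{ZY}, the left-hand side of (\ref{eq:zy})
is at least $-\ing[x,y,a,b]$. Under either normalization $\H(N)=O(1)$, so the
upper bound holds for this enlarged linear system.

For the lower bound, take a function on $N$ attaining $\rho(\eps)$. Let $f_0$
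be a fixed profile on $xyab$ violating the Ingleton inequality (one appears in
the next proof), scaled so that the left-hand side of (\ref{eq:zy}) is at most
$1$. Let $f_1$ be the profile in which $x=y=a$ is a fair bit and $b$ is
constant; both that left-hand side and the Ingleton expression vanish on
$f_1$. Put $f_1+\rho(\eps)f_0$ on $xyab$, independently of $N$. This is an
$\eps$-solution whose violation is a fixed positive multiple of $\rho(\eps)$.
Both $\I(x,y)$ and the joint entropy are between $1$ and $O(1)$, so it can be
normalized in either way.

It remains to replace the linear conditions by independences. For sets $J$ and
$K$, let $J\trianglelefteq K$ stand for a new variable $c$ together with the
conditions $\I(J,c)=\H(J|Kc)=0$. In an $\eps$-solution they give
$\H(J)\le\H(K)+2\eps$. Conversely, suppose that $J$ and $K$ are independent,
and apply (\ref{eq:principal}) with $L=JK$ and $t=\H(J)$. Then $\H(J|Kc)=0$ and
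$\I(J,c)=\max\{0,\H(J)-\H(K)\}$.

Write a linear condition as $\sum_k\H(J_k)\le\sum_l\H(K_l)$, with repetitions
allowed. Replace it by new variables $r_k$, $s_l$ and the requirements
\begin{gather*}
  J_k\trianglelefteq r_k,\qquad s_l\trianglelefteq K_l,\qquad
  \I(r_k,r_1\dots r_{k-1})=0,\\
  r_1r_2\ldots\trianglelefteq s_1s_2\ldots.
\end{gather*}
If these hold up to $\eps$, then the original condition holds up to $O(\eps)$.
Conversely, an $\eps$-solution of the original condition extends to an
$\eps$-solution of the new ones: take $r_k$ and $s_l$ independent of each other
and of everything else, with entropies $\H(J_k)$ and $\H(K_l)$, and add the
principal extensions. The joint entropy grows by at most a constant factor.
\end{proof}

\subsection{Geometric means}

The square-root stability theorem can serve as a building block. Put
$\cA=\I(x,a|y)+\I(y,a|x)$. By \cite[Theorem 8]{Cs26}, if $k>1$ is an integer and
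an aent function satisfies $\cA\le\I(x,y)/k^2$, then
\begin{equation}\label{eq:sqrt}
  \ing[x,a,y,b]\ge-(3/k)\,\I(x,y).
\end{equation}
We iterate this bound as one iterates square roots in conic programming
\cite{BN}.

\begin{lemma}\label{lemma:mean}
For every dyadic rational $0<r<1$ there is a linear system with distinguished
variables $d_0$, $d_1$, $d_r$ such that
\begin{itemize}
\item[a)] every $\eps$-solution, $\eps>0$, satisfies
$$
  \H(d_r)=O\big((\H(d_1)+\eps)^r(\H(d_0)+\eps)^{1-r}\big);
$$
\item[b)] for $0<s\le t$ there is a $0$-solution with $\H(d_1)=s$,
$\H(d_0)=t$, $\H(d_r)=s^rt^{1-r}$, and joint entropy $O(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $r=1/2$, take four further variables $xyab$ and the conditions
\begin{gather*}
  \cA\le\H(d_1),\qquad \I(x,y)\le\H(d_0),\\
  \H(d_{1/2})\le-20\,\ing[x,a,y,b].
\end{gather*}
Part a) follows once we show that $\cA\le s$ and $\I(x,y)\le t$, with $s,t>0$,
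imply $-\ing[x,a,y,b]\le12\sqrt{st}$. If $s\ge t$, then
$$
  -\ing[x,a,y,b]\le\I(x,a)-\I(x,a|y)\le\I(x,y)\le\sqrt{st}.
$$
If $s<t$, add a multiple of the profile in which $x=y$ is a fair bit and $a,b$
are constant, so that $\I(x,y)$ becomes $4t$. This changes neither $\cA$ nor
$\ing[x,a,y,b]$. Now apply (\ref{eq:sqrt}) with $k=\lfloor2\sqrt{t/s}\rfloor$.

For b) we use the max-min distribution known from the proof that the entropy
region is not polyhedral \cite{Matus,CsRS}. Let $y$ be a fair bit, let $b$ be
an independent bit that equals $1$ with probability $p\le1/2$, and put
$x=\max\{y,b\}$, $a=\min\{y,b\}$. Then $\I(x,a|y)=\I(x,a|b)=\I(y,b)=0$. The
event $a=1$ has probability $p/2$ and forces $x=1$, so
$$
  -\ing[x,a,y,b]=\I(x,a)\ge\frac p2\log\frac2{1+p}\ge\frac p5 .
$$
Given $x=0$, both $y$ and $a$ are constant. Given $x=1$, they are bits with
correlation $-p$, so the $\chi^2$ bound gives $\cA\le p^2/\ln2\le2p^2$. Choose
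$p=\frac12\sqrt{s/t}$, multiply the profile by $t/2$, and add $d_0$, $d_1$,
$d_{1/2}$ as independent variables with the required entropies.

For $r=k/2^j$ with $k$ odd, impose the above conditions on $d_{(k-1)/2^j}$,
$d_{(k+1)/2^j}$, $d_r$ in place of $d_0$, $d_1$, $d_{1/2}$, with a fresh
quadruple $xyab$, and treat the first two indices recursively. Both a) and b)
follow by induction on $j$.
\end{proof}


\section{The construction}\label{sec:construction}

A \emph{two-counter machine} \cite{Minsky} has finitely many states, including
an initial state $q_0$ and a halting state $q_*$. Every other state $q$ carries
one of three instructions:
\begin{itemize}
\item \emph{increment}: add $1$ to a specified counter and go to $q'$;
\item \emph{test}: if a specified counter is zero, go to $q'$; otherwise
subtract $1$ from it and go to $q''$;
\item \emph{tick}: go to $q'$.
\end{itemize}
A \emph{configuration} $(q,i,j)$ lists the state and the two counter values.
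We consider only machines that halt from $(q_0,g,0)$ for every input $g\ge0$.
The number of configurations in this run is $T(g)$, and the number of ticks is
$h(g)$.

In the intended solutions a configuration is a path of random bits with a
marked center, and the counters are the lengths of the two halves. Such paths
are familiar from the four subspace problem \cite{GP}. The constraints require
the paths belonging to a state to reappear, lengthened or shortened, at the
next state. At a tick only half of the paths have to reappear.

The base set has a \emph{core} $M$ with two disjoint subsets $U$ and $V$.
Initially $U=\{u,z\}$, $V=\{v\}$ and $M=UV$. A \emph{record} is a quadruple
$X=(A,A',B,B')$ of subsets of $M$, and $\bar X=AA'BB'$. A \emph{new} record
consists of four new elements of $M$. Each of the following devices adds
variables or conditions when it is used. In the conditions, $M$, $U$ and $V$
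always denote the final sets.

\smallskip\noindent\emph{Traces.} For every record that is used, and for $P$
equal to each of $A$, $A'$, $B$, $B'$, $AA'$, $BB'$ and $\bar X$, add a
variable $P^U$ to $U$ and a variable $P^V$ to $V$, with
$$
  \H(P^S|P)=\I(P,S|P^S)=0\qquad(S=U,V).
$$

\noindent\emph{Sum.} The record $X+Y$ is the componentwise union. Forming it
imposes
$$
  \I(\bar X,\bar Y)=\I(\bar X,\bar Y|U)=\I(\bar X,\bar Y|V)=0 .
$$

\noindent\emph{Decrement.} The record $\partial X$ is
$$
  \big(A\cup\{(A')^V\},\ A'\cup\{A^U\},\ B,\ B'\big).
$$
Forming it imposes $\I(A,BB')=0$.

\smallskip\noindent\emph{Zero.} Declaring $X$ to be \emph{zero} imposes
$\H(A'|A)=0$.

\smallskip\noindent\emph{Embedding.} To impose $Y\preceq X$, take a new record
$E$ and write $Y+E=(J_1,\dots,J_4)$ and $X=(K_1,\dots,K_4)$. Put $J_5=K_5=U$
and $J_6=K_6=V$. Add, outside $M$, the variables $W=w_1\dots w_6$ and two
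\emph{links} $c$, $c'$, with
\begin{gather*}
  \I(c,M)=\I(c,W)=\I(c',M)=\I(c',W)=0,\\
  \H(J_s|w_sc)=\H(w_s|J_sc)=0,\\
  \H(K_s|w_sc')=\H(w_s|K_sc')=0
\end{gather*}
for $1\le s\le6$. These conditions describe a product of two perspectivities.

\smallskip
Decrement and zero refer to the first counter. For the second counter,
exchange $(A,A')$ with $(B,B')$ here and in all arguments below.

\begin{construction}\label{constr}
Fix a two-counter machine. Associate a record $X_q$ with every state $q$, and
impose conditions as follows.
\begin{itemize}
\item[a)] Increment: $X_q$ and $Z_q$ are new, $X_q\preceq\partial Z_q$, and
$Z_q\preceq X_{q'}$.
\item[b)] Test: $X_q=Y_q+Z_q$ with $Y_q$ and $Z_q$ new; $Y_q$ is zero,
$Y_q\preceq X_{q'}$, and $\partial Z_q\preceq X_{q''}$.
\item[c)] Tick: $X_q=Y_q+Z_q$ with $Y_q$ and $Z_q$ new; $Y_q\preceq X_{q'}$,
and $Z_q\preceq X_{q'}$.
\item[d)] Halt: $X_{q_*}=(A,A',B,B')$ is new. Put $\cE=\I(AA',BB')$.
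\item[e)] Input: with new elements $e,e'$ of $M$, let
$X_\circ=(A,A',B,B')=(e,\,e'z,\,z,\,z)$. Impose $X_\circ\preceq X_{q_0}$ and
$$
  \H(A|A'U)=\H(A'|AV)=0 .
$$
Put $\cD=\H(z)$ and $\cS=\H(AA')$.
\end{itemize}
\end{construction}

The result is a finite CI system. We first show that every run of the machine
gives an exact solution.

\begin{lemma}\label{lemma:run}
Let $(q_t,i_t,j_t)$, $0\le t<T(g)$, be the run on input $g$. Let $\mu_t$ be
$2^{h(g)}$ halved once for each tick executed before time $t$. Construction
\ref{constr} has a $0$-solution with
$$
  \cD=2^{h(g)},\qquad \cS=(g+1)\,2^{h(g)},\qquad \cE=1,
$$
and joint entropy $O\big(\sum_t\mu_t(g+t+1)\big)$.
\end{lemma}

\begin{proof}
The elements of $M$ will be $\mathbb F_2$-linear functions of a vector $\xi$ of
independent fair bits, and we identify a set of variables with its span. Each
bit is labeled even or odd. The variable $u$ consists of all even bits, and $v$
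of all odd bits. The traces of $P$ are the intersections of its span with these
two spans, so the trace conditions hold.

A \emph{half-block} of length $l$ and value $i\le l$ uses bits
$\xi_0,\dots,\xi_l$, labeled by the parity of the index. For $0\le k\le l$ put
$$
  E_k=\begin{cases}\{\xi_k+\xi_{k+1}\}&\text{if }k<i,\\
                   \{\xi_k,\xi_{k+1}\}&\text{if }k\ge i,\end{cases}
$$
where $\xi_{l+1}$ is omitted. Let $A$ be spanned by the $E_k$ with $k$ even,
and $A'$ by $\xi_0$ and the $E_k$ with $k$ odd. A \emph{block} with values
$(i,j)$ consists of a half-block $(A,A')$ of value $i$ and a half-block
$(B,B')$ of value $j$ that share the center $\xi_0$ and no other bit. The
following properties are read off the definition.
\begin{itemize}
\item $AA'$ spans all bits of its half. Thus $\I(AA',BB')=1$. Moreover,
$\H(A|A'U)=\H(A'|AV)=0$.
\item If $i=0$, then $\H(A'|A)=0$.
\item If $i>0$, then $\xi_0\notin A$, and so $\I(A,BB')=0$. The traces $A^U$
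and $(A')^V$ are spanned by the even and by the odd $\xi_k$ with $k\ge i$,
respectively. Hence $\partial$ changes the value $i$ to $i-1$.
\item Increasing the length by one adds a bit that lies in both $A$ and $A'$,
and changes nothing else.
\end{itemize}

Different blocks will use disjoint sets of bits, which guarantees the sum
conditions. For each $t$, put into $X_{q_t}$ exactly $\mu_t$ blocks with values
$(i_t,j_t)$ and both lengths $g+t$. At a test, these blocks go to $Y_{q_t}$ if
the tested counter is zero, and to $Z_{q_t}$ otherwise. At a tick, half of them
go to $Y_{q_t}$ and half to $Z_{q_t}$. At an increment, $Z_{q_t}$ receives
$\mu_t$ further blocks with values $(i_{t+1},j_{t+1})$ and lengths $g+t+1$.
Finally, $X_\circ$ consists of $\mu_0$ blocks with values $(g,0)$ and lengths
$g$ and $0$, and $z$ is the collection of their centers. This gives the stated
values of $\cD$, $\cS$ and $\cE$.

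In every relation $Y\preceq X$ of the construction, $X$ is now isomorphic to
$Y$ together with some additional blocks and some single bits that lengthen
half-blocks. Let $E$ be a copy of these additional parts on fresh bits. Then a
label-preserving permutation $\pi$ of all bits carries $Y+E$ to $X$. In other
words, if $J_s=\psi_s(\xi)$ with $\psi_s$ linear, then $\psi_s(\pi\xi)$ has the
same span as $K_s$ for $1\le s\le6$. Take an independent copy $\zeta$ of $\xi$
and set
$$
  w_s=\psi_s(\zeta),\qquad c=\xi+\zeta,\qquad c'=\pi\xi+\zeta .
$$
The embedding conditions hold. As the number of records and embeddings is
fixed, the total number of bits is as claimed.
\end{proof}


\section{An infinite family of entropy inequalities}\label{sec:family}

An approximate solution need not be linear, and need not split into blocks.
Nevertheless, it obeys the bound that the blocks suggest, with an error that is
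polynomial in the size of the computation.

\begin{theorem}\label{thm:family}
For an integer $G\ge1$ put $\Lambda=\sum_{g<2G}T(g)2^{h(g)}$. Every
$\eps$-solution of Construction \ref{constr} satisfies
\begin{equation}\label{eq:family}
  \cD\le\frac{\cS}{G}+\cE\sum_{g<2G}2^{h(g)}+C\Lambda^3\eps,
\end{equation}
where $C$ depends only on the machine.
\end{theorem}

Taking for $\eps$ the sum of all expressions that the construction requires to
vanish turns (\ref{eq:family}) into an unconditional linear inequality. That
form implies the theorem, up to the value of $C$, and it is preserved under
limits. We may therefore assume that the solution $f$ is the entropy profile of
a distribution. The proof takes copies of this distribution in two stages. The
first stage follows the runs of the machine, and the second one measures the
counters.

\subsection{Copies along a tree}

We define a rooted tree whose edges are labeled by embeddings of Construction
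\ref{constr}. The root has $2G$ children, joined to it by edges labeled
$X_\circ\preceq X_{q_0}$. They are assigned the configurations $(q_0,g,0)$ for
$0\le g<2G$. Below a node with a non-halting configuration we attach
\begin{itemize}
\item for an increment, a path of two edges labeled, in this order, by the two
embeddings in a);
\item for a test, one edge labeled by the embedding in b) that belongs to the
branch taken;
\item for a tick, two edges labeled by the two embeddings in c).
\end{itemize}
The new leaves are assigned the next configuration, and the process continues.
The final tree has $O(\Lambda)$ nodes and $\sum_{g<2G}2^{h(g)}$ leaves.

Each node $\tau$ receives a copy $M^\tau$ of the core. Start with one copy at
the root. For an edge from $\tau$ to its child $\sigma$, take the variables
$c,c',W$ of its label. Glue a copy of the marginal on $McW$ along $M^\tau$, and
then glue a copy of the marginal on $Wc'M$ along the new $W$. The core in the
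latter copy is $M^\sigma$. Let $L$ be the set of all copies of links, and let
$\mathbf M$, $\mathbf U$, $\mathbf V$ be the unions of all $M^\tau$, $U^\tau$,
$V^\tau$, respectively.

\begin{claim}\label{claim:tree}
For every node $\tau$ and every child $\sigma$ of $\tau$,
\begin{itemize}
\item[a)] $\I(M^\tau,L)=O(\Lambda\eps)$;
\item[b)] $\H(J_s^\tau|K_s^\sigma L)\le2\eps$ and
$\H(K_s^\sigma|J_s^\tau L)\le2\eps$, where $J_s$ and $K_s$ belong to the label
of the edge;
\item[c)] $\H(\mathbf U|U^\tau L)$ and $\H(\mathbf V|V^\tau L)$ are
$O(\Lambda\eps)$.
\end{itemize}
\end{claim}

\begin{proof}
The glued distribution is Markov along the tree, so it can also be generated
outward from $M^\tau$. In that order, each link is conditionally independent of
all earlier variables given a copy of $M$ or of $W$. By the embedding
conditions, its mutual information with all earlier variables is at most
$\eps$. The chain rule gives a). For b), pass from $J_s$ to $K_s$ and back
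through $w_s$. Adding up b) for $s=5$ and $s=6$ over all edges gives c).
\end{proof}

\subsection{Copies along a line}

Take a copy $\mathbf M_p$ of $\mathbf M$ for every integer $p$, with a single
common $L$, and glue these copies into a Markov chain. The copies at positions
$p$ and $p+1$ are glued along $L\mathbf U$ if $p$ is even, and along
$L\mathbf V$ if $p$ is odd. The resulting distribution is invariant under the
shift $p\mapsto p+2$ and under the reflection $p\mapsto1-p$.

From now on all entropies in the chain are conditioned on $L$, and $L$ is not
shown. Expressions without a position index refer to $f$. By Claim
\ref{claim:tree}\,a), the profile of each $M_p^\tau$ is within $O(\Lambda\eps)$
of $f$. We use only the positions $|p|\le R$, where
$$
  R=2G+1+\max_{g<2G}T(g)=O(\Lambda).
$$
The signs $\approx$ and $\lesssim$ denote equality and inequality up to
$O(\Lambda^2\eps)$. Thus $O(R)$ errors of size $O(\Lambda\eps)$ can be absorbed.

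Fix a node $\tau$ and drop it from the notation. Let $S_p$ be the copy of $U$
or $V$ shared by $M_p$ and $M_{p+1}$. For $P\subseteq M$, put
$\eta_p(P)=\H(P|U)$ if $p$ is even, and $\eta_p(P)=\H(P|V)$ if $p$ is odd. If
$P$ has traces, then $s_p\in S_p$ denotes the one in the shared set.

\begin{claim}\label{claim:line}
The following statements and their mirror images hold.
\begin{itemize}
\item[a)] $\H(P_{p+1}|M_{\le p})\ge\eta_p(P)-O(\Lambda\eps)$ for every
$P\subseteq M$.
\item[b)] If $P$ has traces, and $E\subseteq M_{\le p}$ contains $s_p$ or $P_p$,
then $\H(P_{p+1}|E)=\eta_p(P)+O(\Lambda\eps)$.
\item[c)] If $P$ has traces, then $\I(P_{p+1}\dots P_k,M_{\le p}|s_p)\approx0$.
\end{itemize}
\end{claim}

\begin{proof}
The Markov property and Claim \ref{claim:tree}\,c) give
$\I(M_{>p},M_{\le p}|S_p)=O(\Lambda\eps)$. This proves a) and the lower bound in
b). For the upper bound,
$$
  \H(P_{p+1}|E)\le\H(s_p|E)+\H(P_{p+1}|s_p),
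$$
and by the trace conditions the two terms are $O(\Lambda\eps)$ and
$\eta_p(P)+O(\Lambda\eps)$. By the chain rule and b), the entropy of
$P_{p+1}\dots P_k$ is $\approx\eta_p(P)+\dots+\eta_{k-1}(P)$, whether it is
conditioned on $s_p$ or on $M_{\le p}$. This proves c).
\end{proof}

We read the first half of a record $X=(A,A',B,B')$ to the right, and the second
half to the left. For $k\ge1$ put
$$
  (\alpha_k,\beta_k)=\begin{cases}(A_k,\,B_{1-k})&\text{if $k$ is odd},\\
   (A'_k,\,B'_{1-k})&\text{if $k$ is even},\end{cases}
$$
and write $\alpha_{\le i}=\alpha_1\dots\alpha_i$. For $0\le i,j<R$ define
$$
  \nu_X(i,j)=\I(\alpha_{i+1},\beta_{j+1}\,|\,\alpha_{\le i}\beta_{\le j})\ge0 .
$$
This quantity stands in for the number of blocks with values $(i,j)$. By the
chain rule,
\begin{equation}\label{eq:F}
  F_X(i,j):=\I(\alpha_{\le i},\beta_{\le j})
   =\sum_{i'<i}\,\sum_{j'<j}\nu_X(i',j').
\end{equation}
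In particular, $\nu_X$ is the mixed second difference of $F_X$.

\begin{lemma}\label{lemma:nu}
The records of Construction \ref{constr} satisfy the following at every node.
\begin{itemize}
\item[a)] $\nu_{X+Y}(i,j)\approx\nu_X(i,j)+\nu_Y(i,j)$.
\item[b)] $\nu_X(i,j)\lesssim\I(AA',BB')$.
\item[c)] If $X$ is zero and $i>0$, then $\nu_X(i,j)\approx0$.
\item[d)] If $\partial X$ is formed, then $\nu_X(0,j)\approx0$, and
$\nu_{\partial X}(i,j)\approx\nu_X(i+1,j)$ for $i<R-1$.
\item[e)] If the edge from $\tau$ to $\sigma$ is labeled $Y\preceq X$, then
$\nu_Y^\tau(i,j)\lesssim\nu_X^\sigma(i,j)$.
\item[f)] $\sum_{g<2G}\nu_{X_\circ}(g,0)\gtrsim\cD-\cS/G$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $P=\bar X$ and $Q=\bar Y$, and let $P_*$ and $Q_*$ be the unions of
their copies over $|p|\le R$. With $p$ running from $-R$ to $R-1$, parts b)
and a) of Claim \ref{claim:line} give
\begin{align*}
  \H(P_*)&\approx\H(P)+\textstyle\sum_p\eta_p(P),\\
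  \H(Q_*)&\approx\H(Q)+\textstyle\sum_p\eta_p(Q),\\
  \H(P_*Q_*)&\gtrsim\H(PQ)+\textstyle\sum_p\eta_p(PQ).
\end{align*}
By the sum conditions, the last right-hand side is $\approx$ the sum of the
first two. Hence $\I(P_*,Q_*)\approx0$, and each of the four entropies in the
definition of $\nu_{X+Y}$ splits into its $X$ part and its $Y$ part.

b) Let $P=AA'$ and $Q=BB'$. Applying Claim \ref{claim:line}\,c) on both sides
of $S_0$, and then the trace conditions, we get
$$
  F_X(i+1,j+1)\lesssim\I(P^U_0,Q^U_0)\lesssim\I(P,Q).
$$
Now use (\ref{eq:F}).

c) Let $P=AA'$, and let $s_0$ be its trace in $S_0$. Since $i>0$ and
$A_1\subseteq P_1$,
\begin{align*}
  \nu_X(i,j)&\le\I(P_1\dots P_R,M_{\le0}|A_1)\\
   &\le\H(s_0|A_1)+\I(P_1\dots P_R,M_{\le0}|s_0).
\end{align*}
The first term is $\approx0$ because $\H(P^U|A)\le\H(P^U|P)+\H(A'|A)$. The
second one is $\approx0$ by Claim \ref{claim:line}\,c).

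d) Let $Q=BB'$. As in b), for every $j$ we have
\begin{equation}\label{eq:pos}
  F_X(1,j)\lesssim\I(A_1,Q_0^U)\lesssim\I(A,Q)\approx0 .
\end{equation}
This gives $\nu_X(0,j)\approx0$. Let $r_k$ be the trace of $\alpha_{k+1}$ in
$S_k$. It is the copy of $(A')^V$ for odd $k$, and of $A^U$ for even $k$. Thus
the $k$-th reading of $\partial X$ is $\alpha_kr_k$. Let $i\ge1$ and
$E=\alpha_{\le i}\,r_1\dots r_i$. We have $r_i\in E\subseteq M_{\le i}$, so
Claim \ref{claim:line}\,c) gives $\I(\alpha_{i+1},\beta_{\le j}|E)\approx0$.
Also $\H(r_k|\alpha_{k+1})=O(\Lambda\eps)$ for each $k$. Therefore
$$
  F_{\partial X}(i,j)=\I(E,\beta_{\le j})
  \approx\I(E\alpha_{i+1},\beta_{\le j})\approx F_X(i+1,j).
$$
By (\ref{eq:pos}), the two ends are also $\approx$ for $i=0$. Taking mixed
second differences completes the proof of d).

e) Let $E$ be the additional record of the embedding. By a) and the
non-negativity of $\nu_E$, we have $\nu_Y^\tau\lesssim\nu_{Y+E}^\tau$. By Claim
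\ref{claim:tree}\,b), the corresponding readings of $Y+E$ at $\tau$ and of $X$
at $\sigma$ determine each other up to $2\eps$ each. Hence
$\nu^\tau_{Y+E}\approx\nu_X^\sigma$.

f) Let $P=AA'$ belong to $X_\circ$. By Claim \ref{claim:line}\,b),
\begin{equation}\label{eq:upper}
  \H(\alpha_{\le2G})\le\H(P_1\dots P_{2G})
  \approx\cS+\sum_{k=1}^{2G-1}\eta_k(P).
\end{equation}
Expand the left-hand side as $\sum_k\H(\alpha_k|\alpha_{k+1}\dots\alpha_{2G})$.
The input conditions say that $\eta_k(A)$ for odd $k$, and $\eta_k(A')$ for
even $k$, differ from $\eta_k(P)$ by at most $\eps$. For odd $k$, the mirror
image of Claim \ref{claim:line}\,a) shows that the $k$-th term is at least
$\eta_k(P)-O(\Lambda\eps)$. For even $k$, the copy $z_k$ of $z$ belongs to both
$\alpha_k$ and $S_k$. Splitting it off first, the same claim shows that the
$k$-th term is at least
$$
  \H(z_k|\alpha_{k+1}\dots\alpha_{2G})+\eta_k(P)-O(\Lambda\eps).
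$$
By shift invariance, the first summand here equals
$\H(z_0|\alpha_{\le2G-k})$, which is at least $\H(z_0|\alpha_{\le2G})$. There
are $G$ even indices, so comparison with (\ref{eq:upper}) gives
$G\,\H(z_0|\alpha_{\le2G})\lesssim\cS$. Since $\beta_1=z_0$, it follows that
$F_{X_\circ}(2G,1)\gtrsim\cD-\cS/G$. By (\ref{eq:F}), this is f).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:family}]
Give a node $\tau$ with configuration $(q,i,j)$ the weight
$\nu_{X_q}^\tau(i,j)$. We claim that the weight of a non-halting node is
$\lesssim$ the total weight of the one or two nodes below it that carry the next
configuration. All references are to Lemma \ref{lemma:nu}.

For an increment, with the path $\tau,\sigma,\sigma'$, parts e), d), e) give
\begin{align*}
  \nu_{X_q}^\tau(i,j)\lesssim\nu_{\partial Z_q}^{\sigma}(i,j)
  &\approx\nu_{Z_q}^{\sigma}(i+1,j)\\
  &\lesssim\nu_{X_{q'}}^{\sigma'}(i+1,j).
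\end{align*}
For a test, a) splits the weight between $Y_q$ and $Z_q$. If $i=0$, then the
share of $Z_q$ is $\approx0$ by d), and e) passes on the share of $Y_q$. If
$i>0$, then the share of $Y_q$ is $\approx0$ by c). The share of $Z_q$ is
$\approx\nu_{\partial Z_q}(i-1,j)$ by d), and e) passes it on. For a tick, a)
splits the weight, and e) passes the two shares to the two children. This
proves the claim.

By f) and e), the children of the root have total weight at least
$\cD-\cS/G-O(\Lambda^3\eps)$. By b), every leaf has weight $\lesssim\cE$.
Summing the claim over the $O(\Lambda)$ nodes gives (\ref{eq:family}).
\end{proof}


\section{Stability of the Ingleton inequality}\label{sec:stab}

A function $\lambda:\mathbb N\to\mathbb N$ is \emph{computable in linear space}
if a Turing machine computes $\lambda(n)$ from the binary form of $n$ using
$O(\log(n+2))$ tape cells. We first build a counter machine whose number of
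ticks inverts such a function.

\begin{lemma}\label{lemma:machine}
Let $\lambda$ be non-decreasing, unbounded, and computable in linear space, and
let $\kappa$ be a positive integer. Let $h_m$ be the least $h\ge0$ with
$\lambda(\kappa m+16h)\ge\kappa m$. There is a two-counter machine, halting on
every input, such that $h(0)=0$ and for $g\ge1$
\begin{itemize}
\item[a)] $h(g)=h_m$, where $2^m$ is the largest power of $2$ dividing $g$;
\item[b)] for every $h$, the number of configurations of the run that are
preceded by at most $h$ ticks is $O(g^42^{h/4})$.
\end{itemize}
\end{lemma}

\begin{proof}
First allow more counters. Given $m$, the machine tests
$\lambda(\kappa m+16h)\ge\kappa m$ for $h=0,1,\dots$, ticks after each failure,
and halts at the first success. A tape of $O(\log(n+2))$ cells can be simulated
by a fixed number of counters with values $O(n+1)$ \cite{FMR}. Thus, after $h$
ticks, all counters are $O(m+h+1)$. Replace each counter by its integer
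quotient by a large constant $K$, keeping the remainder in the state.

Now apply Minsky's encoding \cite{Minsky}. The counter values $v_1,\dots,v_k$
are the exponents of distinct odd primes $p_1,\dots,p_k$ in the first counter.
The second counter is used for multiplications, divisions and divisibility
tests. On input $0$ the machine halts at once. On input $g\ge1$ it removes all
factors $p_1,\dots,p_k$, and then removes the factors $2$ one by one, counting
them to obtain $m$. The remaining cofactor does not affect the simulation. This
gives a).

If $K$ is large enough, then $\prod p_i^{v_i}\le2^{(m+h+1)/8}$. Hence both
counters are $O(g^22^{h/8})$ as long as at most $h$ ticks have been made. A
halting run never repeats a configuration, which gives b).
\end{proof}

The next theorem is the main result. By Section \ref{sec:defs}, every non-zero
stability rate satisfies $\omega(2^{-n})\asymp2^{-\lambda(n)}$ for some
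non-decreasing $\lambda$ that obeys (\ref{eq:slope}) with $\gamma=1$. The actual
restrictions are therefore computability and the strict inequality $\gamma<1$.

\begin{theorem}\label{thm:rate}
Let $\lambda:\mathbb N\to\mathbb N$ be non-decreasing, unbounded, and computable
in linear space. Suppose that, for some constants $0<\gamma<1$ and $K$,
\begin{equation}\label{eq:slope}
  \lambda(n+k)\le\lambda(n)+\gamma k+K\qquad(n,k\ge0).
\end{equation}
Then there is a stable CI system with
$$
  \omega(2^{-n})\asymp2^{-\lambda(n)}\qquad(n\ge0).
$$
For this system, the same holds if $\omega$ is normalized by $\I(x,y)=1$.
\end{theorem}

\begin{proof}
As $2^{-n}=O(2^{-\lambda(n)})$, by Lemma \ref{lemma:transfer} it suffices to
find a linear system in which the rate of $\cD$ is
$\rho(2^{-n})\asymp2^{-\lambda(n)}$.

\smallskip\noindent\emph{The machine.} Choose a power of two $\kappa\ge16$ with
$\kappa(1-\gamma)\ge32\gamma$, and take the machine of Lemma
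\ref{lemma:machine}. Put $n_m=\kappa m+16h_m$. This is the least multiple $n$ of
$16$ with $n\ge\kappa m$ and $\lambda(n)\ge\kappa m$. Thus $n_m$ is
non-decreasing and tends to infinity. Apply (\ref{eq:slope}) between $n_m-16$
and $n_m$ if $h_m>0$, and between $0$ and $n_m$ if $h_m=0$. In both cases
\begin{equation}\label{eq:level}
  \kappa m\le\lambda(n_m)\le\kappa m+O(1).
\end{equation}
For $m'\le m$, (\ref{eq:slope}) and (\ref{eq:level}) give
$\kappa(m-m')\le\gamma(n_m-n_{m'})+O(1)$. By the choice of $\kappa$,
\begin{equation}\label{eq:growth}
  h_m-h_{m'}\ge2(m-m')-O(1).
\end{equation}
In particular $h_m\ge2m-O(1)$. Let $G=2^m$. Exactly $2^{m-m'}$ positive integers
below $2G$ have $2^{m'}$ as their largest power-of-two divisor. Hence, by
(\ref{eq:growth}),
$$
  \sum_{g<2G}2^{h(g)}=1+\sum_{m'\le m}2^{m-m'+h_{m'}}=O(2^{h_m}).
$$
By Lemma \ref{lemma:machine}\,b), $T(g)=O(2^{4m+h_m/4})$ for $g<2G$, and so
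$\Lambda=O(2^{4h_m})$. Theorem \ref{thm:family} now reads
\begin{equation}\label{eq:special}
  \cD\le2^{-m}\cS+O\big(2^{h_m}\cE+2^{12h_m}\eps\big).
\end{equation}

\noindent\emph{The system.} Take Construction \ref{constr} for this machine. Add
two disjoint systems from Lemma \ref{lemma:mean}: one with $r=1/16$ and
variables $d_0,d_1,d_r$, and one with $r'=1-1/\kappa$ and variables
$d'_0,d'_1,d'_{r'}$. Connect them by the conditions
\begin{gather*}
  \H(d_1)\le0,\qquad \H(d_0)\le\cD,\qquad \cE\le\H(d_r),\\
  \H(d'_1)\le\cD,\qquad \cS\le2\,\H(d'_{r'}).
\end{gather*}
The first line will absorb the polynomial error in (\ref{eq:special}). The
second line will absorb the polynomial size of the solutions in Lemma
\ref{lemma:run}.

\smallskip\noindent\emph{Upper bound.} Take an $\eps$-solution with joint
entropy at most $1$, where $\eps=2^{-n}$. We may assume that $\cD\ge\eps$. By
Lemma \ref{lemma:mean}\,a), there is a constant $C\ge1$ with
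$$
  \cE\le C\,\eps^{1/16}\,\cD^{15/16},\qquad \cS\le C\,\cD^{1-1/\kappa}.
$$
Let $m$ be the least integer with $2^m\ge2C\cD^{-1/\kappa}$. As $\cD\le1$, we
have $m\ge1$ and $\cD\asymp2^{-\kappa m}$. Also $2^{-m}\cS\le\cD/2$, so
(\ref{eq:special}) gives
$$
  \cD=O\big(2^{h_m}\eps^{1/16}\cD^{15/16}+2^{12h_m}\eps\big).
$$
Whichever term is larger, it follows that $\cD=O(2^{16h_m}\eps)$. This means
$n\le\kappa m+16h_m+O(1)=n_m+O(1)$. By (\ref{eq:slope}) and (\ref{eq:level}),
$\lambda(n)\le\kappa m+O(1)$, and hence $\cD=O(2^{-\lambda(n)})$.

\smallskip\noindent\emph{Lower bound.} Apply Lemma \ref{lemma:run} to $g=2^m$.
Grouping the times $t$ by the number $h$ of earlier ticks, Lemma
\ref{lemma:machine}\,b) gives
$$
  \sum_t\mu_t(g+t+1)\le\sum_h2^{h_m-h}\,O(g^82^{h/2})=O(2^{h_m}g^8).
$$
Multiply the solution by $2^{-h_m}g^{-\kappa}$. Its joint entropy becomes
$O(1)$, and
$$
  \cD=2^{-\kappa m},\qquad \cE=2^{-h_m}\cD,\qquad \cS\le2\,\cD^{1-1/\kappa}.
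$$
Add, independently, the solutions from Lemma \ref{lemma:mean}\,b) with
$(s,t)=(2^{-n_m},\cD)$ for the first system and $(s,t)=(\cD,1)$ for the second.
Since $2^{-n_m}=2^{-16h_m}\cD$, we get $\H(d_r)=\cE$, and also
$\H(d'_{r'})=\cD^{1-1/\kappa}$. All conditions hold exactly except
$\H(d_1)\le0$, which fails by $2^{-n_m}$. The joint entropy is still $O(1)$, so
$2^{-\kappa m}=O(\rho(2^{-n_m}))$.

Given $n$, take the least $m$ with $n_m\ge n$. Then
$\rho(2^{-n})\ge\rho(2^{-n_m})$, while $\lambda(n)\ge\kappa(m-1)$ by
(\ref{eq:level}) and the minimality of $m$. Therefore
$2^{-\lambda(n)}=O(\rho(2^{-n}))$, as required.
\end{proof}

\begin{corollary}\label{cor:examples}
\begin{itemize}
\item[a)] Let $0<\theta<1$ be algebraic and $\beta$ rational. Each of the
functions
$$
  \eps^\theta\log^\beta(2/\eps),\qquad 2^{-\sqrt{\log(1/\eps)}},\qquad
  1/\log(2/\eps)
$$
is, up to constant factors, the stability rate of a CI system on $0<\eps\le1$.
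\item[b)] For every computable non-increasing sequence of positive rationals
$\delta_n\to0$ there is a stable CI system with $\delta_n=O(\omega(2^{-n}))$.
\end{itemize}
\end{corollary}

\begin{proof}
a) The sequences $\theta n-\beta\log(n+1)$, $\sqrt n$ and $\log(n+1)$ can be
computed within $O(1)$ by integer arithmetic on $O(\log(n+2))$ bits. Take for
$\lambda$ the running maximum of such a non-negative integer approximation, and
apply Theorem \ref{thm:rate}.

b) Let a Turing machine examine $\delta_0,\delta_1,\dots$ in turn. It keeps a
count, initially $0$, and raises it from $k$ to $k+1$ when the current term is
at most $2^{-k-1}$. Let $\lambda(n)$ be the count after
$\lfloor\log(n+1)\rfloor$ steps. This $\lambda$ satisfies the assumptions of
Theorem \ref{thm:rate}, and $\delta_n\le2^{-\lambda(n)}$ whenever
$\lambda(n)\ge1$.
\end{proof}

The \emph{H\"older exponent} of a stable CI system is the supremum of those
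$r\in[0,1]$ for which $\omega(\eps)=O(\eps^r)$. Equivalently, it is
\begin{equation}\label{eq:exp}
  \min\Big\{1,\ \liminf_{n\to\infty}\frac1n\log\frac1{\omega(2^{-n})}\Big\}.
\end{equation}
At the level of exponents, the restrictions in Theorem \ref{thm:rate} lose
nothing.

\begin{theorem}\label{thm:exp}
A number $\theta\in[0,1]$ is the H\"older exponent of a stable CI system, on
some finite base set containing $xyab$, if and only if $\theta$ is the lower
limit of a computable sequence of rationals.
\end{theorem}

\begin{proof}
Fix a CI system. For $\eps>0$, the value $\omega(\eps)$ is the supremum of the
violations over those rational multiples of profiles of rational distributions
that satisfy all requirements strictly. Hence the relation
$\omega(2^{-n})>2^{-k}$ is computably enumerable. List, without repetition, the
pairs $(n,k)$ with $n\ge1$ and $0\le k\le n$ for which either this relation
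holds or $k=n$. Each $n$ occurs at least once and only finitely many times.
Since $\omega\le1$, the least $k$ listed with $n$ differs by at most $1$ from
$\min\{n,\log(1/\omega(2^{-n}))\}$. So the lower limit of the listed ratios
$k/n$ is (\ref{eq:exp}).

Conversely, the exponent $1$ is attained by the conditions
$\I(x,y|a)=\I(x,a|y)=\I(y,a|x)=0$, by the Zhang--Yeung inequality. Let
$\theta<1$ be the lower limit of a computable sequence of rationals. Choose a
rational $\gamma_0$ with $\theta<\gamma_0<1$ and truncate the terms to
$[0,\gamma_0]$; the lower limit does not change. Let a Turing machine print the
terms one after the other. Let $\sigma_s$ be the last term completed within $s$
steps, or $0$ if there is none. Then $\liminf\sigma_s=\theta$. Let $B_s$ be the
set of integers in $[2^{2^s},2^{2^{s+1}})$, and put
$$
  \lambda(n)=\lfloor\log(n+1)\rfloor+
  \sum_{s\ge0}\big\lfloor\sigma_s\cdot|B_s\cap[0,n)|\big\rfloor .
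$$
Only the indices $s\le\log\log(n+2)$ contribute, so $\lambda$ is computable in
linear space. It is non-decreasing and unbounded, and it satisfies
(\ref{eq:slope}) for any $\gamma$ with $\gamma_0<\gamma<1$. We have
$\lambda(n)\ge(\theta-o(1))n$, and $\lambda(n)/n=\sigma_s+o(1)$ at
$n=2^{2^{s+1}}$. Thus $\liminf\lambda(n)/n=\theta$, and Theorem \ref{thm:rate}
provides the system.
\end{proof}


\section{Conclusion}\label{sec:conc}

Once auxiliary variables are allowed, the square root has no special place
among the stability rates of the Ingleton inequality. Every rate that is
computable in linear space and satisfies the slope condition (\ref{eq:slope})
occurs up to constant factors, and the only restriction on the H\"older
exponent in $[0,1]$ comes from computability. The Ingleton inequality that is
being stabilized enters only through Lemma \ref{lemma:transfer}. The results are
therefore equally statements about how almost entropic cones approach the faces
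cut out by conditional independences.

Two problems remain open. The first concerns almost linear rates. The error in
Theorem \ref{thm:family} is polynomial in the size of the computation, and
absorbing it requires $\gamma<1$. We do not know whether $\eps\log(1/\eps)$,
the bound in \cite[Theorem 10]{Cs26}, is the exact rate of any CI system.

The second concerns the number of variables. A fixed base set carries only
finitely many CI systems, so this number has to grow with the rate, but we have
made no attempt to keep it small. What is the least number of variables for
which some stable system has an irrational exponent, or has no H\"older bound at
all? In particular, is every stable system on the four variables $xyab$
stable at the rate $O(\sqrt\eps)$?


\begin{thebibliography}{99}
\bibitem{BN}
  A.~Ben-Tal, A.~Nemirovski (2001),
  \emph{Lectures on Modern Convex Optimization}. SIAM, Philadelphia.
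%
\bibitem{Chen}
  R.~Chen (2026),
  Universal linear images of entropy and rank cones.
  \emph{arXiv} 2612.24922.
%
\bibitem{Cs26}
  L.~Csirmaz (2026),
  Revisiting the stability of the Ingleton inequality: a tropicalization-free
  approach. \emph{arXiv} 2607.16773.
%
\bibitem{CsRS}
  L.~Csirmaz (2026),
  From Ruzsa--Szemer\'edi graphs to non-semialgebraicity of the entropy region.
  \emph{arXiv} 2612.21228.
%
\bibitem{DFZ}
  R.~Dougherty, C.~Freiling, K.~Zeger (2011),
  Non-Shannon information inequalities in four random variables.
  \emph{arXiv} 1104.3602.
%
\bibitem{FMR}
  P.~C.~Fischer, A.~R.~Meyer, A.~L.~Rosenberg (1968),
  Counter machines and counter languages.
  \emph{Mathematical Systems Theory} {\bf 2} 265--283.
%
\bibitem{GP}
  I.~M.~Gelfand, V.~A.~Ponomarev (1972),
  Problems of linear algebra and classification of quadruples of subspaces in a
  finite-dimensional vector space.
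  \emph{Colloq. Math. Soc. J\'anos Bolyai} {\bf 5} 163--237.
%
\bibitem{ingleton}
  A.~W.~Ingleton (1971),
  Representation of matroids.
  \emph{Combinatorial Mathematics and its Applications}, 149--167.
%
\bibitem{KR}
  T.~Kaced, A.~Romashchenko (2013),
  Conditional information inequalities for entropic and almost entropic points.
  \emph{IEEE Trans. Inform. Theory} {\bf 59}(11) 7149--7167.
%
\bibitem{KY}
  L.~K\"uhne, G.~Yashfe (2022),
  On entropic and almost multilinear representability of matroids.
  \emph{arXiv} 2206.03465.
%
\bibitem{Li}
  C.~T.~Li (2023),
  Undecidability of network coding, conditional information inequalities, and
  conditional independence implication.
  \emph{IEEE Trans. Inform. Theory} {\bf 69}(6) 3493--3510.
%
\bibitem{Matus}
  F.~Mat\'u\v{s} (2007),
  Infinitely many information inequalities.
  \emph{Proceedings IEEE ISIT 2007}, Nice, France, 41--44.
%
\bibitem{MC}
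  F.~Mat\'u\v{s}, L.~Csirmaz (2016),
  Entropy region and convolution.
  \emph{IEEE Trans. Inform. Theory} {\bf 62} 6007--6018.
%
\bibitem{MR}
  R.~Matveev, A.~Romashchenko (2026),
  Structural properties of entropic vectors and stability of the Ingleton
  inequality. \emph{arXiv} 2512.02767.
%
\bibitem{Mey}
  T.~Meyerovitch (2011),
  Growth-type invariants for $\mathbb Z^d$ subshifts of finite type and
  arithmetical classes of real numbers.
  \emph{Inventiones Mathematicae} {\bf 184} 567--589.
%
\bibitem{Minsky}
  M.~L.~Minsky (1967),
  \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.
%
\bibitem{SBR}
  M.~V.~Sapir, J.-C.~Birget, E.~Rips (2002),
  Isoperimetric and isodiametric functions of groups.
  \emph{Annals of Mathematics} {\bf 156} 345--466.
%
\bibitem{Yashfe}
  G.~Yashfe (2025),
  On the recognition problem for limits of entropy functions.
  \emph{arXiv} 2509.06302.
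%
\bibitem{Yeung}
  R.~W.~Yeung (2002),
  \emph{A First Course in Information Theory}.
  Kluwer Academic/Plenum Publishers, New York.
%
\bibitem{ZY}
  Z.~Zhang, R.~W.~Yeung (1998),
  On characterization of entropy function via information inequalities.
  \emph{IEEE Trans. Inform. Theory} {\bf 44} 1440--1452.
\end{thebibliography}
\end{document}
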